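\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage{amsthm}
\usepackage{mathtools}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1\,|\,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{Optimal recovery of the maximum likelihood estimator of drift parameters in a hypoelliptic diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A smooth diffusion that satisfies H\"ormander's condition is sampled with step $\Delta_n=T/n$ on a fixed interval $[0,T]$. We determine how accurately the sample can reproduce the maximum likelihood estimator $\hat\theta$ of the drift parameter based on the whole path. The answer is given by a finite least squares problem for the Lie brackets of the coefficients. We prove that its value is comparable, uniformly on compact sets, to the Fisher information lost in one step. It gives the optimal exponent of convergence to $\hat\theta$, which the exact discrete maximum likelihood estimator attains. If the brackets have constant ranks, the rate is $\Delta_n^{(m-1)/2}$ for an explicit integer $m$, and we identify the optimal mixed normal limit. Every $m\geq2$ occurs, and the Langevin equation has rate $\Delta_n^{3/2}$. If the ranks vary, the optimal exponent can be arbitrarily close to zero.
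\end{abstract}

\section{Introduction}
Consider a diffusion $X$ in an open set $E\subseteq\R^k$, written in Stratonovich form as
\begin{align}\label{sde}
dX_t=\Bigl(V_0(X_t)+\sum_{a=1}^r u_a(X_t,\theta)V_a(X_t)\Bigr)dt+\sum_{a=1}^rV_a(X_t)\circ dW^a_t,\quad X_0=x_0.
\end{align}
The vector fields $V_a$ and the functions $u_a$ are known, and $\theta$ is an unknown point of a bounded, open and convex set $\Theta\subset\R^d$. The parameter moves the drift only in the directions of the noise, as it must if the laws of the path are to be equivalent. We allow $r<k$.

Fix $T>0$ and put $\Delta_n=T/n$, $t_i=i\Delta_n$ and $X_i=X_{t_i}$. On a fixed interval $\theta$ cannot be estimated consistently, so the benchmark for an estimator based on $(X_0,\dots,X_n)$ is the maximum likelihood estimator (MLE) $\hat\theta$ based on the whole path. Huzak, Lubura Strunjak and Vlahek \v Strok \cite{hlv} studied the approximate maximum likelihood estimator (AMLE) given by the Euler scheme. With ellipticity as their main assumption, they showed that its difference from $\hat\theta$, divided by $\sqrt{\Delta_n}$, is asymptotically mixed normal. This raises two questions. How much of the error is forced by the sampling, whatever estimator is used? What happens without ellipticity?

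We answer both under H\"ormander's condition. The score is an additive functional of $X$. Adjoining it to $X$ as a new coordinate gives each bracket $V_I$ a new component $g_I$. We prove that the information lost in a step of length $\Delta$ from $x$ is comparable to
\begin{align*}
q_\Delta(x)=\min_{\xi\in\R^k}\sum_{|I|\leq N}\Delta^{|I|}\bigl(g_I(x)-\ip{\xi}{V_I(x)}\bigr)^2,
\end{align*}
up to $O(\Delta^{N+1})$, where $|I|$ is the weight of the bracket and $N$ is arbitrarily large (Theorem \ref{onestep}). The smallest possible distance from $\hat\theta$ is then $(\sum_iq_{\Delta_n}(X_{i-1}))^{1/2}$. This holds up to factors $n^{\varepsilon}$ in general, and up to constants if the sum has a deterministic order that is locally uniform in $\theta$ (Theorem \ref{general}). When the brackets have constant ranks, we find the optimal limit law and give an AMLE with the corresponding rate (Theorem \ref{regular}). Degeneracy can either help or hurt. The smooth coordinates record what the noise did between observations, which can make the rate as fast as any given power. Near points where the ranks drop, the noise can be hidden, which can make it as slow as any given power.

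The obstruction caused by L\'evy areas is due to Clark and Cameron \cite{cc}, who approximated solutions of stochastic equations from Brownian increments. Lower bounds for occupation functionals of Brownian motion are in \cite{alt}. For scalar diffusions, the loss of information of order $\Delta^2$ per unit time goes back to \cite{dcfz}; see also \cite{am}, and \cite{ns} for a recent upper bound in the CKLS model. The exact MLE of elliptic ergodic diffusions is studied in \cite{ng}. Work on hypoelliptic inference, such as \cite{ds,ib}, concerns the first order behaviour of estimators over a growing horizon, for particular bracket structures. Small-time limits of degenerate bridges with prescribed endpoints are obtained in \cite{bmn,hab}. We know of no earlier determination of the sampling loss under a general bracket condition.

Section 2 contains the notation and the two main results that we quote. The estimators are defined in Section 3, and the theorems are stated in Section 4 and proved in Section 5. Section 6 treats examples. Three of the lemmas are proved in the Appendix.

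\section{Preliminaries}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean product and norm, and $D$, $\partial_j$, $\partial^\alpha$ for derivatives in $\theta$. Positive constants $c,C$ may change from line to line. Under the reference measure $\PP$, or $\PP_x$ if the starting point is $x$, the process $X$ solves \eqref{sde} with $u=0$. We put $W^0_t=t$ and $\G_n=\sigma(X_0,\dots,X_n)$, and $(\mathcal F_t)$ is the Brownian filtration.

An \emph{integrand} is a smooth function $g=(g_0,\dots,g_r):E\to\R^{r+1}$. It defines the additive functional
\begin{align*}
Z_t(g)=\sum_{a=0}^r\int_0^tg_a(X_s)\circ dW^a_s.
\end{align*}
The weight $|I|$ of a word $I$ in the letters $0,\dots,r$ is its length plus its number of zeros. Let $\mathcal A$ be the set of words whose last letter is not $0$, and let $\mathcal A_N=\{I\in\mathcal A:|I|\leq N\}$. For $I\in\mathcal A$ define recursively
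\begin{align*}
V_{aI}=[V_a,V_I],\qquad g_{aI}=V_ag_I-V_Ig_a.
\end{align*}
Thus the fields $V_I+g_I\partial_z$ are the brackets of the fields $V_a+g_a\partial_z$ that drive $(X,Z(g))$. Let $\mathcal D_j(x)$ be the span of the $V_I(x)$, $I\in\mathcal A_j$, and let $E_N$ be the open set where $\mathcal D_N(x)=\R^k$. Put
\begin{align}\label{q}
q_\Delta(x;g)\equiv q^N_\Delta(x;g)\coloneqq\min_{\xi\in\R^k}\sum_{I\in\mathcal A_N}\Delta^{|I|}\bigl(g_I(x)-\ip{\xi}{V_I(x)}\bigr)^2.
\end{align}
This is a nonnegative quadratic form in the derivatives of $g$ at $x$ of order less than $N$, and it is continuous in $x\in E_N$. For a vector of integrands, $q_\Delta$ denotes the sum over the components.

In the free Lie algebra generated by $e_0,\dots,e_r$, let $\mathfrak g_j$ be the span of the brackets $e_I$ with $I\in\mathcal A$ and $|I|=j$. For $\lambda\in\mathfrak g_j$ define $V_\lambda$ and $g_\lambda$ by linearity. By Chen's theorem \cite{bau}, the series of iterated Stratonovich integrals of $(W^0,\dots,W^r)$ over $[0,1]$ is
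\begin{align}\label{chen}
\exp(e_0+\Lambda_1+\Lambda_2+\cdots),\qquad\Lambda_j\in\mathfrak g_j.
\end{align}
Each vector $(\Lambda_1,\dots,\Lambda_j)$ has a density, by H\"ormander's theorem on the corresponding nilpotent group. As it lies in a finite sum of Wiener chaoses, its Malliavin matrix is a.s.\ invertible \cite[Theorem 3.1]{nnp}.

The first result that we quote is the scaling theorem of Nagel, Stein and Wainger \cite{nsw}, in the form of \cite[Theorem 7.1]{ss}.
\begin{theorem}\label{NSW}
Let $U_1,\dots,U_l$ be smooth vector fields that span $\R^{k'}$ at every point of an open set. Suppose that they have degrees $d_i\in\mathbb N$ such that $[U_i,U_j]$ is a smooth combination of the $U_h$ with $d_h\leq d_i+d_j$. For $x$ in a compact subset and $0<\delta\leq\delta_0$ there is a diffeomorphism $\Phi$ from the unit ball onto a neighbourhood of $x$, with $\Phi(0)=x$, such that the following holds uniformly in $x$ and $\delta$. The fields $\Phi^*(\delta^{d_i}U_i)$ are bounded in every $C^j$ norm, and the largest absolute determinant of $k'$ of them is bounded away from zero.
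\end{theorem}
The second is the integration by parts formula of Kusuoka and Stroock \cite{ks,kus}; see also \cite{cmn}.
\begin{theorem}\label{KS}
Let $Y^y$ solve $dY=\sum_{a\geq0}U_a(Y)\circ dW^a$, $Y_0=y$, where the $U_a$ are bounded together with all their derivatives. Suppose that $\sum_{I\in\mathcal A_M}\ip{U_I(y)}{\xi}^2\geq c\norm{\xi}^2$ for some $M$ and all $y,\xi$. For each $I\in\mathcal A$ there are jointly measurable random variables $\Psi_I(t,y)$, bounded in every $L^p$, $p<\infty$, uniformly in $y$ and $t\in(0,1]$, such that
\begin{align*}
t^{|I|/2}\,U_I\bigl(\EE F(Y_t^{\,\cdot})\bigr)(y)=\EE\bigl[F(Y^y_t)\Psi_I(t,y)\bigr],\qquad F\in C_b^\infty.
\end{align*}
\end{theorem}

We also use two elementary facts. If $K'\subset E$ is a compact neighbourhood of a compact set $K$, the exponential martingale inequality gives
\begin{align}\label{exit}
\sup_{x\in K}\PP_x(X\text{ leaves }K'\text{ before time }\Delta)\leq Ce^{-c/\Delta},
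\end{align}
with constants depending only on the distance from $K$ to the complement of $K'$ and on bounds for the coefficients. If $G\in L^p$, $1\leq p<\infty$, is a function of $(X_t)_{t\leq T}$ with values in a separable Banach space, then
\begin{align}\label{fill}
\EE[G\,|\,\G_n]\to G\quad\text{in }L^p.
\end{align}
For bounded continuous functionals this follows by polygonal interpolation, and these are dense.

A relation involving $O_\PP$ or $o_\PP$ holds \emph{on an event} $F$ if it holds after multiplication by $1_F$. We write $Y_n\overset{st}{\Rightarrow}MN(0,\Sigma)$ on $F$ if $\EE[G\,w(Y_n)]\to\EE[G\,w(\Sigma^{1/2}\mathcal N)]$ for all bounded Lipschitz $w$ and all integrable $\mathcal F_T$-measurable $G$ vanishing outside $F$. Here $\mathcal N$ is a standard normal vector independent of $\mathcal F_T$.

\section{Estimation method}
The log-likelihood of the path with respect to $\PP$ is
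\begin{align*}
\ell(\theta)=\sum_{a=1}^r\int_0^Tu_a(X_t,\theta)\,dW^a_t-\frac12\int_0^T\norm{u(X_t,\theta)}^2dt=Z_T(f^\theta),
\end{align*}
where $f^\theta_a=u_a(\cdot,\theta)$ for $a\geq1$ and $f_0^\theta=-\frac12\sum_a(V_au_a+u_a^2)(\cdot,\theta)$. The score is $D\ell(\theta)=Z_T(g^\theta)$ with $g^\theta=Df^\theta$. The exact log-likelihood of the sample is
\begin{align*}
\ell_n(\theta)=\ln\EE\bigl[e^{\ell(\theta)}\,|\,\G_n\bigr].
\end{align*}
The \emph{exact MLE} $\hat\theta_n$ is a measurable maximizer of $\ell_n$ over $Cl(\Theta)$. An \emph{estimator} is any $\G_n$-measurable random vector.

For the rest of this section suppose that the brackets span $\R^k$ and have \emph{constant ranks}, which means that $\dim\mathcal D_j(x)$ does not depend on $x$ for any $j$. Words $I_1,\dots,I_k$ form an \emph{adapted frame} at $x$ if, for each $j$, those of weight at most $j$ give a basis of $\mathcal D_j(x)$. Unless stated otherwise, we use an adapted frame with the largest absolute determinant. Let $\xi_x(g)$ solve $\ip{\xi}{V_{I_l}(x)}=g_{I_l}(x)$, $l=1,\dots,k$, and put
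\begin{align*}
\kappa_x(\lambda;g)=g_\lambda(x)-\ip{\xi_x(g)}{V_\lambda(x)}.
\end{align*}
We say that $g$ has \emph{order at least} $m$ if $q_1^{m-1}(x;g)=0$ for all $x$. Equivalently, $\kappa_x(\cdot\,;g)$ vanishes on $\mathfrak g_1,\dots,\mathfrak g_{m-1}$ for all $x$. The \emph{order of the model} is the largest $m$ for which this holds for all $g^\theta$, $\theta\in Cl(\Theta)$.

We obtain an AMLE by reversing the ODE method of \cite{cg}. For small $t$ and $x'$ near $x$, the inverse function theorem gives a unique small $y=y_x(t,x')\in\R^k$ such that the solution of
\begin{align*}
\dot\sigma=tV_0(\sigma)+\sum_{l=1}^ky_lV_{I_l}(\sigma),\qquad\sigma(0)=x,
\end{align*}
satisfies $\sigma(1)=x'$. Put $\phi_x(t,x';g)=\int_0^1(tg_0+\sum_ly_lg_{I_l})(\sigma(s))\,ds$. For a model of order $m$ let
\begin{align}\label{amle}
\overline\ell_n(\theta)=\sum_{i=1}^n\Bigl(\phi_{X_{i-1}}(\Delta_n,X_i;f^\theta)+\Delta_n^{m/2}\kappa_{X_{i-1}}(\EE\Lambda_m;f^\theta)\Bigr).
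\end{align}
This is defined with probability tending to one, and the AMLE $\overline\theta_n$ is a measurable maximizer of it over $Cl(\Theta)$. The curves $\sigma$ do not depend on $\theta$.

\section{Assumptions and main theorems}
Let $O^\Theta$ be an open neighbourhood of $Cl(\Theta)$.
\begin{itemize}
\item[{\bf A1}] The fields $V_a$ are smooth on $E$ and $u$ is smooth on $E\times O^\Theta$. For $u=0$ and for each $\theta\in Cl(\Theta)$, the solution of \eqref{sde} from any starting point exists in $E$ for all times.
\item[{\bf A2}] (H\"ormander's condition) $\bigcup_NE_N=E$. Moreover, $V_1(x),\dots,V_r(x)$ are linearly independent for Lebesgue almost every $x$.
\item[{\bf A3}] $\sup_{\theta\in Cl(\Theta)}\sup_{t\leq T}\EE_\theta\norm{\partial^\alpha u(X_t,\theta)}^p<\infty$ for all $\alpha\neq0$ and $p<\infty$.
\end{itemize}
By (A2), $X_t$ has a density for $t>0$. Hence the path spends no time where $V_1,\dots,V_r$ are dependent, and $W$ and $\ell$ are functions of the path. By (A1) and Girsanov's theorem, the model with parameter $\theta$ is $\PP_\theta=e^{\ell(\theta)}\PP$. These measures are equivalent, so Theorems \ref{general} and \ref{regular}, which we prove under $\PP$, hold for every true value of the parameter.

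The first theorem concerns an arbitrary additive functional. Put
\begin{align*}
v_\Delta(x;g)=\EE_x\Var\bigl(Z_\Delta(g)\,|\,X_\Delta\bigr).
\end{align*}
The increments of $Z(g)$ are independent given $\G_n$. If they are square integrable, the least mean square error in estimating $Z_T(g)$ from the sample is therefore $\sum_i\EE v_{\Delta_n}(X_{i-1};g)$. If $Z(g)$ is the score at a parameter for which $u=0$, which can be arranged by changing $V_0$, then $v_\Delta$ is the Fisher information lost in one step. In the case of constant ranks, for $g$ of order at least $m$, define
\begin{align}\label{Gamma}
\Xi_x=\bigl(V_{\Lambda_j}(x)\bmod\mathcal D_{j-1}(x)\bigr)_{j\geq1},\qquad\Gamma(x;g)=\EE\Cov\bigl(\kappa_x(\Lambda_m;g)\,|\,\Xi_x\bigr).
\end{align}
A change of frame changes $\kappa_x(\Lambda_m;g)$ by a function of $\Xi_x$, and so does not change $\Gamma$.

\begin{theorem}\label{onestep}
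Assume (A1). Let $N\geq2$, let $K\subset E_N$ be compact, and let $g$ be an integrand with $\sup_{x\in K,\Delta\leq1}\EE_xZ_\Delta(g)^4<\infty$.
\begin{itemize}
\item[(i)] There are constants $C$ and $C_g$, the first independent of $g$, such that for all $x\in K$ and all small $\Delta$,
\begin{align*}
C^{-1}q_\Delta(x;g)-C_g\Delta^{N+1}\leq v_\Delta(x;g)\leq Cq_\Delta(x;g)+C_g\Delta^{N+1}.
\end{align*}
\item[(ii)] If the ranks are constant and $g$ has order at least $m$, then $\Delta^{-m}v_\Delta(x;g)\to\Gamma(x;g)$ uniformly on $K$ as $\Delta\to0$. The limit is continuous, and it vanishes at $x$ if and only if $q_1^m(x;g)=0$.
\end{itemize}
\end{theorem}

Let $\Omega^*$ be the event that $\ell$ has a unique maximizer $\hat\theta$ on $Cl(\Theta)$, that $\hat\theta\in\Theta$, and that $H=D^2\ell(\hat\theta)$ is negative definite. Working on this event replaces assumption (A6) of \cite{hlv}. The events $\Omega_N=\Omega^*\cap\{X_t\in E_N\text{ for all }t\leq T\}$ increase to $\Omega^*$. For fixed $N\geq2$ put
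\begin{align*}
q_i(\theta)=q_{\Delta_n}(X_{i-1};g^\theta),\qquad\rho_n(\theta)=\Bigl(\sum_{i=1}^nq_i(\theta)\Bigr)^{1/2}.
\end{align*}

\begin{theorem}\label{general}
Assume (A1-3), and let $(\tilde\theta_n)$ be any sequence of estimators.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$, on $\Omega_N$ and outside events of probability tending to zero,
\begin{align*}
\norm{\hat\theta_n-\hat\theta}\leq n^\varepsilon\bigl(\rho_n(\hat\theta)+\Delta_n^{N/2}\bigr),\qquad\norm{\tilde\theta_n-\hat\theta}\geq n^{-\varepsilon}\rho_n(\hat\theta)-\Delta_n^{N/2}.
\end{align*}
\item[(ii)] Let $\mathcal U\subseteq\Theta$ be open, let $F\subseteq\Omega_N\cap\{\hat\theta\in\mathcal U\}$ be an event, and let $\gamma_n\to0$ be positive numbers with $\Delta_n^{N/2}=o(\gamma_n)$. If $\sum_i\sup_{\mathcal U}q_i=O_\PP(\gamma_n^2)$ on $F$, then $\hat\theta_n-\hat\theta=O_\PP(\gamma_n)$ on $F$. If $\gamma_n^2/\sum_i\inf_{\mathcal U}q_i=O_\PP(1)$ on $F$, then
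\begin{align*}
\lim_{a\downarrow0}\limsup_n\PP\bigl(F\cap\{\norm{\tilde\theta_n-\hat\theta}\leq a\gamma_n\}\bigr)=0.
\end{align*}
\end{itemize}
\end{theorem}

\begin{remark}
The terms $\Delta_n^{N/2}$ do not affect the exponent. If $q_1^N(X_t;g^{\hat\theta})>0$ for some $t$ and $N$, the same holds for all larger $N$. Since $q_\Delta\geq\Delta^Nq_1$, we then have $\rho_n(\hat\theta)^2\geq c(\omega)\Delta_n^{N-1}$ on $\Omega_N$ for large $n$. Otherwise $\rho_n(\hat\theta)=0$ for every $N$, and $\hat\theta_n-\hat\theta$ is smaller than every power of $\Delta_n$.
\end{remark}

For the limit law we need one more assumption.
\begin{itemize}
\item[{\bf A4}] The ranks are constant and the model has finite order $m$.
\end{itemize}
Under (A2) and (A4) the fields $V_1,\dots,V_r$ are independent everywhere, so $m\geq2$.

\begin{theorem}\label{regular}
Assume (A1-4), and put $\gamma_n=\Delta_n^{(m-1)/2}$ and $\Sigma(\theta)=\int_0^T\Gamma(X_t;g^\theta)\,dt$.
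\begin{itemize}
\item[(i)] On $\Omega^*$,
\begin{align*}
\gamma_n^{-1}(\hat\theta_n-\hat\theta)\overset{st}{\Rightarrow}MN\bigl(0,H^{-1}\Sigma(\hat\theta)H^{-1}\bigr).
\end{align*}
\item[(ii)] Let $w\geq0$ be a bounded Lipschitz loss with symmetric convex sublevel sets, and let $G\geq0$ be integrable, $\mathcal F_T$-measurable and zero outside $\Omega^*$. Every sequence of estimators satisfies
\begin{align*}
\liminf_n\EE\bigl[G\,w\bigl(\gamma_n^{-1}(\tilde\theta_n-\hat\theta)\bigr)\bigr]\geq\EE\bigl[G\,w\bigl(H^{-1}\Sigma(\hat\theta)^{1/2}\mathcal N\bigr)\bigr].
\end{align*}
\item[(iii)] The AMLE defined by \eqref{amle} satisfies $\overline\theta_n-\hat\theta=O_\PP(\gamma_n)$ on $\Omega^*$.
\end{itemize}
\end{theorem}

\section{Proofs}
Fix $N\geq2$, a compact set $K\subset E_N$ and a compact neighbourhood $K'\subset E_N$ of $K$. Choose $\chi_1,\chi_2,\chi_3\in C_c^\infty(E_N)$ equal to one near $K'$, near the support of $\chi_1$ and near the support of $\chi_2$, respectively. The \emph{auxiliary model} on $\R^k$ has the fields $\chi_3V_a$, together with $k$ fields $(1-\chi_2)\partial_{x_j}$ driven by new Brownian motions. In it $u$ is replaced by $\chi_1u$, and the integrand in Theorem \ref{onestep} by $\chi_1g$. The new letters carry zero integrands. This model satisfies the hypotheses of Theorem \ref{KS}, and its log-likelihood is a function of its path. It agrees with the original model until $X$ leaves $K'$, and $q_\Delta$ is unchanged on $K$. We work in the auxiliary model unless stated otherwise. All estimates are uniform in $x\in K$ and in small $\Delta$.

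Let $\mathcal H$ be the Sobolev space $H_0^s$ of integrands on a ball containing the support of $\chi_1$. We take $s$ so large that $\mathcal H$ has a Hilbert--Schmidt embedding into a Sobolev space contained in $C^{2N}$. Then
\begin{align}\label{HS}
\sum_j\norm{h_j}^2_{C^{2N}}\leq C\quad\text{for every orthonormal basis $(h_j)$ of }\mathcal H.
\end{align}
In particular $g\mapsto Z_t(g)$ has a version that is a continuous linear form on $\mathcal H$, as in \cite{fggt}. This gives a smooth version of $\ell$, and by localization also in the original model. Under $\PP_x$ put
\begin{align*}
\zeta(g)=Z_\Delta(g)-\EE_x[Z_\Delta(g)\,|\,X_\Delta].
\end{align*}

\begin{lemma}\label{upper}
For $p<\infty$ and $g\in\mathcal H$,
\begin{align}\label{up}
\norm{\zeta(g)}_{L^p}\leq C_p\bigl(q_\Delta(x;g)^{1/2}+\Delta^{(N+1)/2}\norm{g}_{C^{2N}}\bigr).
\end{align}
Moreover, $\zeta^*=\sup_{g\neq0}|\zeta(g)|\,(q_\Delta(x;g)+\Delta^{N+1}\norm{g}^2_{\mathcal H})^{-1/2}$ is bounded in every $L^p$.
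\end{lemma}
\begin{proof}
The plan is to show that, in a chart of Theorem \ref{NSW}, the integrand is an exact differential up to an error controlled by $q$. By density we may take $g$ smooth.

Adjoin time as a coordinate and replace $V_0$ by $\partial_t+V_0$. This leaves the $V_I$, $I\in\mathcal A$, unchanged. Let $\mathcal J=\{0\}\cup\mathcal A_N$. For $I,J\in\mathcal J$, the Jacobi identity expresses $[V_I,V_J]$ as a constant combination of the $V_L$ with $L\in\mathcal A$ and $|L|=|I|+|J|$. It expresses $V_Ig_J-V_Jg_I$ as the same combination of the $g_L$. For $N<|L|\leq2N$ we can write on $K'$
\begin{align}\label{long}
V_L=\sum_{I\in\mathcal A_N}a_{LI}V_I,\qquad g_L=\sum_{I\in\mathcal A_N}a_{LI}g_I+b_L,\qquad\norm{b_L}_{C^1}\leq C\norm{g}_{C^{2N}},
\end{align}
with smooth $a_{LI}$. So Theorem \ref{NSW} applies to the fields $V_I$, $I\in\mathcal J$, with degrees $|I|$, on $\R\times\operatorname{int}K'$.

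Let $\Phi$ be the chart at $(0,x)$ of scale $\delta\leq\delta_0\leq1$, and put
\begin{align*}
Y_I=\Phi^*(\delta^{|I|}V_I),\quad h_I=\delta^{|I|}g_I\circ\Phi,\quad s_\delta=q_{\delta^2}(x;g)^{1/2}+\delta^{N+1}\norm{g}_{C^{2N}}.
\end{align*}
There is a set $\mathcal B\subseteq\mathcal J$ of $k+1$ indices such that $\det(Y_J)_{J\in\mathcal B}$ is bounded away from zero on a ball $O$ of fixed radius around $0$. On $O$ we have $Y_I=\sum_{J\in\mathcal B}c_{IJ}Y_J$ for $I\in\mathcal J$, with $c_{IJ}$ bounded in $C^1$. Composition with $\Phi$ is bounded in the $C^1$ norm, because $Y_J(f\circ\Phi)=\delta^{|J|}(V_Jf)\circ\Phi$.

Define a one-form $\omega$ on $O$ by $\omega(Y_J)=h_J$ for $J\in\mathcal B$, and define the residuals
\begin{align*}
R_I=h_I-\omega(Y_I),\qquad R_{[J,I]}=Y_Jh_I-Y_Ih_J-\omega([Y_J,Y_I]).
\end{align*}
The numbers $R_I(0)$ do not change if we subtract from every $g_I(x)$ the value of a fixed covector on $V_I(0,x)$. Take the minimizer in \eqref{q}, with a time component chosen to cancel $g_0(x)$. This gives $|R_I(0)|\leq Cs_\delta$ for $I\in\mathcal J$.

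Cartan's formula reads $d\omega(Y_J,Y_I)=R_{[J,I]}-Y_JR_I+Y_IR_J$, and $R_J=0$ for $J\in\mathcal B$. Hence, for $J,L\in\mathcal B$ and $I\in\mathcal J$,
\begin{align}\label{ode}
d\omega(Y_J,Y_L)=R_{[J,L]},\qquad Y_JR_I=R_{[J,I]}-\sum_{L\in\mathcal B}c_{IL}R_{[J,L]}.
\end{align}
By the Jacobi identity and \eqref{long}, each $R_{[J,I]}$ is a combination of the $R_L$, $L\in\mathcal A_N$, with coefficients bounded in $C^1$, plus a function of $C^1$ norm at most $Cs_\delta$. The second identity in \eqref{ode} is therefore a closed linear system for all first derivatives of $(R_I)_{I\in\mathcal J}$. Gronwall's inequality along rays gives $\norm{R_I}_{C^1(O)}\leq Cs_\delta$, and the first identity then gives $\norm{d\omega}_{C^1(O)}\leq Cs_\delta$.

Let $\varphi(y)=\int_0^1\omega_{ty}(y)\,dt$. The homotopy formula $(\omega-d\varphi)_y=\int_0^1t\,(d\omega)_{ty}(y,\cdot)\,dt$ shows that $\norm{\omega-d\varphi}_{C^1(O)}\leq Cs_\delta$. Thus
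\begin{align}\label{gauge}
\norm{h_a-Y_a\varphi}_{C^1(O)}\leq Cs_\delta,\qquad a=0,\dots,r.
\end{align}

Now take $\delta=\delta(j)=2^j\sqrt\Delta$ for $0\leq j\leq j^*$, where $j^*$ is the largest index with $\delta(j)\leq\delta_0$. While it stays in $O$, the process $y_t=\Phi^{-1}(\delta^2t,X_{\delta^2t})$ solves $dy=\sum_aY_a(y)\circ d\tilde W^a$, where $\tilde W$ is the rescaled Brownian motion. Let $A_j$ be the event that it stays in $\frac12O$ up to time $4^{-j}$. As in \eqref{exit}, $\PP_x(A_j^c)\leq Ce^{-c4^j}$. On $A_j$,
\begin{align*}
Z_\Delta(g)-\varphi\bigl(\Phi^{-1}(\Delta,X_\Delta)\bigr)=\sum_{a=0}^r\int_0^{4^{-j}}(h_a-Y_a\varphi)(y_t)\circ d\tilde W_t^a.
\end{align*}
By \eqref{gauge} and the Burkholder inequality, the right side multiplied by $1_{A_j}$ has $L^{2p}$ norm at most $Cs_{\delta(j)}\leq C2^{j(N+1)}s_{\sqrt\Delta}$.

Take two copies of the process that are conditionally independent given a common endpoint $X_\Delta$. Let $Z,Z'$ be their functionals, let $\bar A_j$ be the event that $A_j$ occurs for both, and put $\bar A_{-1}=\emptyset$. On $\bar A_j$ the function of the endpoint cancels in $Z-Z'$. Splitting according to the first $j$ for which $\bar A_j$ occurs, we obtain
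\begin{align*}
\norm{\zeta(g)}_{L^p}\leq\norm{Z-Z'}_{L^p}\leq Cs_{\sqrt\Delta}\sum_{j=0}^{j^*}2^{j(N+1)}\PP_x(\bar A_{j-1}^c)^{\frac1{2p}}+C\norm{g}_{C^1}e^{-c/\Delta}.
\end{align*}
This proves \eqref{up}.

Finally, the form $q_\Delta(x;\cdot)$ has rank at most the cardinality of $\mathcal A_N$. In an orthonormal basis $(h_j)$ of $\mathcal H$ that diagonalizes it,
\begin{align*}
(\zeta^*)^2=\sum_j\frac{\zeta(h_j)^2}{q_\Delta(x;h_j)+\Delta^{N+1}}.
\end{align*}
The last assertion follows from \eqref{up}, \eqref{HS} and Minkowski's inequality.
\end{proof}

Conditional expectations below are taken with respect to regular conditional laws.

\begin{lemma}\label{lower}
After adjoining an independent Brownian motion, there are random linear forms $U$ and $\Psi$ on $\mathcal H$, and a variable $\eta=\eta_\Delta(x,X_\Delta)\geq1$ bounded in every $L^p$, with the following properties. Almost surely, for all $g\in\mathcal H$ and all $\psi\in C^1(\R)$ with bounded derivative,
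\begin{gather}
q_\Delta(x;g)\,\EE_x[\psi'(U(g))\,|\,X_\Delta]=\EE_x[\psi(U(g))\Psi(g)\,|\,X_\Delta],\label{ibp}\\
\EE_x[\Psi(g)^2\,|\,X_\Delta]\leq\eta\,q_\Delta(x;g),\qquad\EE_x[(\zeta^*)^4\,|\,X_\Delta]\leq\eta^2,\label{eta1}\\
\EE_x[(\zeta(g)-U(g))^2\,|\,X_\Delta]\leq\eta\,\Delta^{N+1}\norm{g}_{\mathcal H}^2.\label{eta2}
\end{gather}
\end{lemma}
\begin{proof}
Let $\pi^1,\dots,\pi^L$ be the integrands that have a single nonzero component, equal to $\chi_1$ times a monomial of degree at most $N$. The system formed by $X$ and the $Z(\pi^l)$ need not satisfy H\"ormander's condition, so we add a negligible noise. Let $B$ be an independent $L$-dimensional Brownian motion, and consider $(X,\hat Z,B)$ with
\begin{align*}
d\hat Z^l_t=dZ_t(\pi^l)+\sin^N(B^l_t)\,dt.
\end{align*}
Its brackets include $(\sin^N)^{(j)}(b_l)\partial_{z_l}$ for $j=1,\dots,N$, up to sign. These $N$ periodic functions have no common zero, so Theorem \ref{KS} applies. The added drift commutes with the fields $V_I+\sum_l\pi^l_I\partial_{z_l}$, $I\in\mathcal A$, and so these are still the brackets indexed by $\mathcal A$. Start the system at $(x,0,0)$, and let $\Psi_I$ be the weights at time $\Delta$.

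Given $g$, choose $\beta\in\R^L$ so that $\sum_l\beta_l\pi^l$ and $g$ have the same Taylor polynomial of degree $N$ at $x$. Then $\norm{\beta}\leq C\norm{g}_{\mathcal H}$. Let $\xi$ be the minimizer in \eqref{q}, and put $c_I=\Delta^{|I|/2}(g_I(x)-\ip{\xi}{V_I(x)})$ for $I\in\mathcal A_N$. The normal equations give
\begin{align*}
\sum_Ic_I\Delta^{|I|/2}V_I(x)=0,\qquad\sum_Ic_I\Delta^{|I|/2}g_I(x)=\sum_Ic_I^2=q_\Delta(x;g).
\end{align*}
So the same combination of the brackets of the extended system equals $(0,w,0)$ at the starting point, where $\ip{\beta}{w}=q_\Delta(x;g)$. Moving the starting point by $(0,w,0)$ translates $\hat Z_\Delta$ by $w$ and changes nothing else. With $\Psi(g)=\sum_Ic_I\Psi_I$, Theorem \ref{KS} therefore gives
\begin{align*}
q_\Delta(x;g)\,\EE_x\bigl[\varphi(X_\Delta)\psi'(\ip{\beta}{\hat Z_\Delta})\bigr]=\EE_x\bigl[\varphi(X_\Delta)\psi(\ip{\beta}{\hat Z_\Delta})\Psi(g)\bigr]
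\end{align*}
for $\varphi,\psi\in C_b^\infty$. The corresponding conditional identity holds a.s.\ for countably many $g$ and $\psi$, and then for all of them by approximation. Translating $\psi$, we get \eqref{ibp} for $U(g)=\ip{\beta}{\hat Z_\Delta-\EE_x[\hat Z_\Delta|X_\Delta]}$.

We have $\Psi(g)^2\leq q_\Delta(x;g)\sum_I\Psi_I^2$. Also
\begin{align*}
\zeta(g)-U(g)=\zeta\Bigl(g-\sum_l\beta_l\pi^l\Bigr)-\ip{\beta}{S-\EE S},\qquad S^l=\int_0^\Delta\sin^N(B^l_t)\,dt.
\end{align*}
The form $q_\Delta(x;\cdot)$ vanishes on $g-\sum_l\beta_l\pi^l$, and $\norm{S}_{L^p}\leq C\Delta^{1+N/2}$. Hence we can take for $\eta^2$ a large multiple of the conditional expectation of
\begin{align*}
1+(\zeta^*)^4+\sum_I\Psi_I^4+\Delta^{-2(N+1)}\norm{S-\EE S}^4.&\qedhere
\end{align*}
\end{proof}

The next two lemmas identify the limit in the case of constant ranks. In the first, we realize all step sizes on one Wiener space by writing $W_t=\sqrt\Delta\,\tilde W_{t/\Delta}$, and we form the $\Lambda_j$ from $\tilde W$. The functions $y_x$ and $\phi_x$ are extended by a smooth cutoff outside a neighbourhood of $(0,x)$ of fixed size. We denote the Malliavin--Sobolev spaces by $\mathbb D^{2,p}$.

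\begin{lemma}\label{expansion}
Suppose that the ranks are constant and that $g$ has order at least $m$ near $K$. Let $\Xi_{x,l}$ be the coefficient of $V_{I_l}(x)$ in $V_{\Lambda_{|I_l|}}(x)$. Then, in every $\mathbb D^{2,p}$,
\begin{align*}
\Delta^{-|I_l|/2}\,y_{x,l}(\Delta,X_\Delta)&=\Xi_{x,l}+O(\sqrt\Delta),\qquad l=1,\dots,k,\\
\Delta^{-m/2}\bigl(Z_\Delta(g)-\phi_x(\Delta,X_\Delta;g)\bigr)&=\kappa_x(\Lambda_m;g)+O(\sqrt\Delta).
\end{align*}
The bounds are uniform over $x\in K$, over adapted frames with determinant bounded away from zero, and over $g$ in a bounded subset of $C_b^\infty$.
\end{lemma}

\begin{lemma}\label{cond}
Let $\R^k$-valued Wiener functionals $Y_n$ converge to $Y$ in every $\mathbb D^{2,p}$, and let the Malliavin matrix of $Y$ be a.s.\ invertible. Then $\EE[G\,|\,Y_n]\to\EE[G\,|\,Y]$ in $L^2$ for every $G\in L^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{onestep}]
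Let $\bar Z$ be $Z_\Delta(g)$ truncated to $[-1,1]$. In both models $\PP_x(\bar Z\neq Z_\Delta(g))\leq Ce^{-c/\Delta}$. By the moment assumption, $v_\Delta^{1/2}$ differs from $\inf_{|\varphi|\leq1}\norm{\bar Z-\varphi(X_\Delta)}_{L^2}$ by $O(e^{-c/\Delta})$. By \eqref{exit}, this infimum is the same in the two models up to $O(e^{-c/\Delta})$. So it suffices to treat the auxiliary model.

The upper bound in (i) is \eqref{up}. Taking $\psi(s)=s$ in \eqref{ibp} gives $q_\Delta=\EE_x[U(g)\Psi(g)]\leq Cq_\Delta^{1/2}\norm{U(g)}_{L^2}$. With \eqref{eta2} this is the lower bound.

For (ii), let $x\to x_*$ in $K$ and $\Delta\to0$, and use a fixed frame adapted at $x_*$. Write $\Xi^\Delta$ for the vector of left sides in the first line of Lemma \ref{expansion}. It converges to $(\Xi_{x_*,l})_l$, which is the coordinate vector of $\Xi_{x_*}$. This is the image of finitely many $\Lambda_j$ under a linear map onto $\R^k$, so its Malliavin matrix is a.s.\ invertible.

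The quantity $(\Delta^{-m}v_\Delta)^{1/2}$ is the $L^2$ distance from $\Delta^{-m/2}(Z_\Delta(g)-\phi_x)$ to the space of functions of $X_\Delta$. By Lemma \ref{expansion}, we can replace this variable by $\kappa_{x_*}(\Lambda_m;g)$ at a cost $o(1)$. The vector $\Xi^\Delta$ is a function of $X_\Delta$, and $X_\Delta$ equals a function of $\Xi^\Delta$ with probability tending to one. By truncation, we can thus replace $X_\Delta$ by $\Xi^\Delta$ at a cost $o(1)$. Lemma \ref{cond} now gives $\Delta^{-m}v_\Delta(x;g)\to\Gamma(x_*;g)$. Convergence along all such sequences implies both continuity of the limit and uniform convergence.

Since $(\Lambda_1,\dots,\Lambda_j)$ has a density for every $j$, we have $\Gamma(x;g)=0$ exactly when $\kappa_x(\lambda;g)=0$ for all $\lambda\in\mathfrak g_m$ with $V_\lambda(x)\in\mathcal D_{m-1}(x)$. This says that $\kappa_x(\lambda;g)=\ip{\xi'}{V_\lambda(x)}$ on $\mathfrak g_m$ for some $\xi'$ orthogonal to $\mathcal D_{m-1}(x)$, which is equivalent to $q_1^m(x;g)=0$.
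\end{proof}

We turn to the estimators. Since $K$ is arbitrary, it suffices to prove Theorems \ref{general} and \ref{regular} on
\begin{align*}
F_K=\Omega^*\cap\{X_t\in K\text{ for all }t\leq T\},
\end{align*}
where the two models agree. Every estimator, including the exact MLE of the original model, is regarded as a function of the sample and is applied to the auxiliary sample. Let $B_n\in\G_n$ be the event that all observations lie in $K$.

Given $\G_n$, the pieces of the process on the intervals $[t_{i-1},t_i]$ are independent. We mark the objects of Lemmas \ref{upper} and \ref{lower} for the $i$-th piece by a subscript $i$. If $X_{i-1}\notin K$, we put $\eta_i=1$ and $q_i=0$. Define
\begin{gather*}
M_n(\theta)=D\ell(\theta)-\EE[D\ell(\theta)\,|\,\G_n]=\sum_{i=1}^n\zeta_i(g^\theta),\\
\tau_n(\theta)^2=\EE\bigl[\norm{M_n(\theta)}^2\,|\,\G_n\bigr].
\end{gather*}
Because those lemmas hold for all $g$ simultaneously, we may substitute a $\G_n$-measurable $\theta$ in their conclusions.

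\begin{lemma}\label{reduction}
Assume (A1-3). On $F_K$ we have $\hat\theta_n\to\hat\theta$ in probability, and
\begin{align*}
\hat\theta_n-\hat\theta=H^{-1}M_n(\hat\theta_n)+o_\PP(1)\,\tau_n(\hat\theta_n)+O_\PP(e^{-c/\Delta_n}).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{general}]
We have $\EE[\eta_i^p|\mathcal F_{t_{i-1}}]\leq C_p$. Hence $\sum_i\eta_i=O_\PP(n)$ and $\max_i\eta_i=o_\PP(n^\varepsilon)$ for every $\varepsilon>0$. If the $p_i\geq0$ are predictable, stopping before $\sum p_i$ exceeds $a$ gives
\begin{align}\label{stop}
\PP\Bigl(\sum_ip_i\leq a,\ \sum_i\eta_ip_i>b\Bigr)\leq Ca/b.
\end{align}

\emph{Upper bounds.} By \eqref{eta1}, on $B_n$ we have $\tau_n(\theta)^2\leq\sum_i\eta_i(q_i(\theta)+C\Delta_n^{N+1})$ for all $\theta$. Lemma \ref{reduction} and the conditional Chebyshev inequality give, on $F_K$,
\begin{align}\label{ub}
\norm{\hat\theta_n-\hat\theta}\leq O_\PP(1)\Bigl[\Bigl(\sum_i\eta_iq_i(\hat\theta_n)\Bigr)^{1/2}+\Delta_n^{N/2}\Bigr].
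\end{align}
The upper bound in (ii) follows from consistency and \eqref{stop} with $p_i=\sup_{\mathcal U}q_i$.

For (i), let $p_i=\sup_\theta\sum_jq_{\Delta_n}(X_{i-1};\partial_jg^\theta)$. Since $q_\Delta^{1/2}$ is a seminorm,
\begin{align}\label{lip}
|q_i(\theta)^{1/2}-q_i(\theta')^{1/2}|\leq p_i^{1/2}\norm{\theta-\theta'}.
\end{align}
If $X_{i-1}\in K$, then $p_i\leq C\Delta_n$. On compact sets where $V_1,\dots,V_r$ are independent, the terms of weight one in \eqref{q} can be cancelled, and $p_i\leq C\Delta_n^2$. By (A2) and dominated convergence, $\sum_ip_i\to0$ a.s.\ on $F_K$. So $\sum_i\eta_ip_i=o_\PP(1)$ there, by \eqref{stop}. Replacing $\hat\theta_n$ by $\hat\theta$ on the right of \eqref{ub} thus costs $o_\PP(1)\norm{\hat\theta_n-\hat\theta}$, which is absorbed on the left. The bound on $\max_i\eta_i$ gives the upper bound in (i).

\emph{Lower bounds.} Projecting onto $Cl(\Theta)$ only improves an estimator, so let $\tilde\theta_n\in Cl(\Theta)$. On $F_K$,
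\begin{align}\label{mv}
\norm{D\ell(\tilde\theta_n)}\leq\sup_\theta\norm{D^2\ell(\theta)}\,\norm{\tilde\theta_n-\hat\theta}.
\end{align}
Let $h>0$ and $0\leq p_i\leq q_i(\tilde\theta_n)$ be $\G_n$-measurable. We claim that, on $B_n\cap\{\sum_ip_i>0\}$,
\begin{align}\label{anti}
\PP\bigl(\norm{D\ell(\tilde\theta_n)}\leq h\,|\,\G_n\bigr)\leq Ch\frac{(\sum_i\eta_ip_i)^{1/2}}{\sum_ip_i}+C\frac{\Delta_n^{N+1}\sum_i\eta_i}{h^2}.
\end{align}
Fix the sample. There is a component $g$ of $g^{\tilde\theta_n}$ such that, with $q_i'=q_{\Delta_n}(X_{i-1};g)$ and $p_i'=\min(p_i,q_i')$, we have $\sum_ip_i'\geq d^{-1}\sum_ip_i$. Put $S=\sum_iU_i(g)$. As in the proof of Stam's inequality \cite{stam}, apply \eqref{ibp} to one summand at a time, multiply by $p_i'/q_i'$ (read as zero if $q_i'=0$), and add. The $\Psi_i(g)$ are conditionally independent, and they are centred by \eqref{ibp} with $\psi=1$. Hence
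\begin{align*}
\Bigl(\sum_ip_i'\Bigr)\EE[\psi'(S)|\G_n]=\EE\Bigl[\psi(S)\sum_i\frac{p_i'}{q_i'}\Psi_i(g)\Big|\G_n\Bigr]\leq\norm{\psi}_\infty\Bigl(\sum_i\eta_ip_i\Bigr)^{1/2}.
\end{align*}
Choose $\psi$ nondecreasing and bounded by $3h$, with slope one on a given interval of length $4h$. The conditional probability that $S$ lies in this interval is then at most the first term of \eqref{anti}. By \eqref{eta2}, the second term bounds the conditional probability that $|S-\sum_i\zeta_i(g)|>h$. Since $Z_T(g)-\sum_i\zeta_i(g)$ is $\G_n$-measurable, \eqref{anti} follows.

Suppose that the lower bound in (i) fails. Then $\rho_n(\hat\theta)>n^\varepsilon\Delta_n^{N/2}$, and \eqref{lip} gives $\rho_n(\tilde\theta_n)\geq\rho_n(\hat\theta)/2$ for large $n$. Put $h=n^{-\varepsilon/2}\rho_n(\tilde\theta_n)$. Then $h\geq\frac12n^{\varepsilon/2}\Delta_n^{N/2}$, and \eqref{mv} gives $\norm{D\ell(\tilde\theta_n)}\leq h$ outside events of vanishing probability. On the $\G_n$-measurable event where $h$ is this large, \eqref{anti} with $p_i=q_i(\tilde\theta_n)$ is at most $Cn^{-\varepsilon/2}\max_i\eta_i=o_\PP(1)$. This proves (i).

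For (ii), fix $b>0$ and define the predictable weights
\begin{align*}
p_i=\min\Bigl(\inf_{\mathcal U}q_i,\ b\gamma_n^2-\sum_{l<i}p_l\Bigr).
\end{align*}
Then $\EE\sum_i\eta_ip_i\leq Cb\gamma_n^2$. Apply \eqref{anti} with $h=\sqrt a\,\gamma_n$ on the event where $\tilde\theta_n\in\mathcal U$ and $\sum_ip_i=b\gamma_n^2$. Together with \eqref{mv}, this bounds the upper limit of $\PP(F\cap F_K\cap\{\norm{\tilde\theta_n-\hat\theta}\leq a\gamma_n\})$ by
\begin{align*}
C\sqrt{a/b}+\PP\Bigl(\sup_\theta\norm{D^2\ell(\theta)}>a^{-1/2}\Bigr)+\limsup_n\PP\Bigl(F\cap F_K\cap\Bigl\{\sum_i\inf_{\mathcal U}q_i<b\gamma_n^2\Bigr\}\Bigr).
\end{align*}
Let $a\downarrow0$ and then $b\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{regular}]
Take $N\geq m$ with $E_N=E$. Having order at least $m$ is a closed linear condition, so it passes to differences and $\theta$-derivatives of the $g^\theta$. For such $g$, the choice $\xi=\xi_x(g)$ in \eqref{q} gives $q_\Delta(x;g)\leq C\Delta^m\norm{g}^2_{\mathcal H}$ on $K$. By \eqref{eta1}, if $X_{i-1}\in K$,
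\begin{align}\label{fourth}
\EE\bigl[\norm{\zeta_i(g)}^4\,|\,\G_n\bigr]\leq C\eta_i^2\Delta_n^{2m}\norm{g}_{\mathcal H}^4.
\end{align}

The conditional covariance matrix of $\gamma_n^{-1}M_n(\theta)$ is
\begin{align*}
\Sigma_n(\theta)=\Delta_n\sum_{i=1}^n\Delta_n^{-m}\Cov\bigl(\zeta_i(g^\theta)\,|\,X_{i-1},X_i\bigr).
\end{align*}
The summands with $X_{i-1}\in K$ are bounded in $L^2$. By orthogonality of martingale differences, replacing them by their expectations given $\mathcal F_{t_{i-1}}$ changes $\Sigma_n(\theta)$ by $O_\PP(\sqrt{\Delta_n})$. Theorem \ref{onestep}(ii) and polarization then give $\Sigma_n(\theta)\to\Sigma(\theta)$ in probability on $F_K$. By \eqref{fourth}, the Lipschitz constant of $\Sigma_n$ is at most $C\Delta_n\sum_i\eta_i=O_\PP(1)$, so the convergence is uniform in $\theta$. Again by \eqref{fourth},
\begin{align*}
\sup_\theta\gamma_n^{-4}\sum_i\EE\bigl[\norm{\zeta_i(g^\theta)}^4\,|\,\G_n\bigr]=O_\PP(\Delta_n).
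\end{align*}
Let $Q_n$ be the conditional law of $\gamma_n^{-1}M_n(\hat\theta_n)$ given $\G_n$. Lyapunov's theorem, applied along a.s.\ convergent subsequences, shows that $Q_n\to N(0,\Sigma(\hat\theta))$ weakly, in probability on $F_K$.

Let $G$ be an integrable function of the path that vanishes outside $F_K$. By \eqref{fill}, $G_n=\EE[G|\G_n]\to G$ in $L^1$, and there are $\G_n$-measurable matrices $J_n$ converging to $H^{-1}$ in probability on $F_K$. Let $w$ be bounded and Lipschitz, and let $a_n$ be any $\G_n$-measurable vectors. Since $\tau_n(\hat\theta_n)=O_\PP(\gamma_n)$ on $F_K$, Lemma \ref{reduction} gives
\begin{align*}
\EE\bigl[G\,w\bigl(\gamma_n^{-1}(\hat\theta_n-\hat\theta)+a_n\bigr)\bigr]&=\EE\Bigl[G_n\int w(J_nz+a_n)\,Q_n(dz)\Bigr]+o(1)\\
&=\EE\bigl[G\,w\bigl(H^{-1}\Sigma(\hat\theta)^{1/2}\mathcal N+a_n\bigr)\bigr]+o(1).
\end{align*}
The choice $a_n=0$ proves (i). The choice $a_n=\gamma_n^{-1}(\tilde\theta_n-\hat\theta_n)$ and Anderson's inequality \cite{and} prove (ii).

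For (iii), fix $\alpha\neq0$ and $\theta$. On $F_K$, outside events of vanishing probability, $\partial^\alpha(\ell-\overline\ell_n)(\theta)=\sum_i\epsilon_i$, where, with $g=\partial^\alpha f^\theta$,
\begin{align*}
\epsilon_i=1_K(X_{i-1})\bigl(Z_{t_i}(g)-Z_{t_{i-1}}(g)-\phi_{X_{i-1}}(\Delta_n,X_i;g)-\Delta_n^{m/2}\kappa_{X_{i-1}}(\EE\Lambda_m;g)\bigr).
\end{align*}
Lemma \ref{expansion} gives $\EE\epsilon_i^2\leq C\Delta_n^m$ and $|\EE[\epsilon_i|\mathcal F_{t_{i-1}}]|\leq C\Delta_n^{(m+1)/2}$. Hence $\norm{\sum_i\epsilon_i}_{L^2}\leq C\gamma_n$, uniformly in $\theta$. By the Sobolev inequality on $\Theta$, $\sup_\theta\norm{D\ell-D\overline\ell_n}=O_\PP(\gamma_n)$ on $F_K$. It follows that $\overline\theta_n\to\hat\theta$ in probability there, and then
\begin{align*}
(H+o_\PP(1))(\overline\theta_n-\hat\theta)=D\ell(\overline\theta_n)=O_\PP(\gamma_n).&\qedhere
\end{align*}
\end{proof}

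\section{Examples}
\emph{Elliptic models.} Let $r=k$, let $\nu=(V_1,\dots,V_k)$ be invertible, and write $S=\nu\nu^T$ and $\mu$ for the It\^o drift. For the $j$-th component of the score, $\xi_x=S^{-1}\partial_j\mu$. Let $C^j$ be the antisymmetric part of $\nu^T\nabla_x(S^{-1}\partial_j\mu)\,\nu$. Then $\kappa_x([e_a,e_b])=2C^j_{ba}$. The coefficients of $\Lambda_2$ are the L\'evy areas, which are uncorrelated, have variance $1/4$, and are centred given $W_1$. So for $m=2$,
\begin{align*}
\Gamma_{jl}=\tfrac12\Tr\bigl(C^j(C^l)^T\bigr).
\end{align*}
The covariance found in \cite{hlv} is the same expression with the full matrices in place of their antisymmetric parts. Thus the symmetric part of that error comes from the Euler scheme, and the rest is unavoidable. If all $C^j$ vanish, the order is at least three, and \eqref{Gamma} with $m=3$ becomes $\frac1{12}\sum_a\kappa_x([e_0,e_a])\kappa_x([e_0,e_a])^T$. This agrees with the scalar case \cite{dcfz}.

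\medskip
\emph{The Langevin equation.} Let $X=(y,p)\in\R^r\times\R^r$ satisfy
\begin{align*}
dy_t=p_t\,dt,\qquad dp_t=(F(y_t,\theta)-\beta p_t)\,dt+dW_t,
\end{align*}
where $\beta$ is known, $F$ is smooth and of linear growth, and its $\theta$-derivatives have polynomial growth. For the $j$-th component of the score, $g_a=h_a(y)$ with $h=\partial_jF$, and $g_0$ depends only on $y$. The only brackets of weight two, three or four that can have a nonzero component are
\begin{align*}
V_{0a}&=-\partial_{y_a}+\beta\partial_{p_a},& g_{0a}&=\ip{p}{\nabla h_a},\\
V_{b0a}&=0,& g_{b0a}&=\partial_{y_b}h_a+\partial_{y_a}h_b=2A^j_{ab},
\end{align*}
where $A^j$ is the symmetric part of $\nabla_y\partial_jF$. So $m=4$ unless all $A^j$ vanish identically.

By \eqref{Gamma}, the variance $\Gamma_{jj}$ depends only on the value $A$ of $A^j$ at the given point. We may therefore compute it for $\beta=0$ and the integrand $(-\ip{p}{Ap},0,\dots,0)$ at the origin, which has the same $g_{b0a}$. There Brownian scaling is exact, and Theorem \ref{onestep}(ii) gives
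\begin{align*}
\Gamma_{jj}=\EE\Var\Bigl(\int_0^1\ip{W_t}{AW_t}\,dt\,\Big|\,W_1,\int_0^1W_t\,dt\Bigr).
\end{align*}
The centred integral is a double Wiener integral with kernel $(1-\max(s,t))A$. The scalar kernel has squared norm $\frac16$. Its compression to the span of $1$ and $\sqrt3(1-2t)$ has squared norm $\frac19+\frac1{24}+\frac1{100}=\frac{293}{1800}$. Twice the difference is $\frac7{900}$, in agreement with the scalar computation in \cite{flo}. By polarization, on $\Omega^*$,
\begin{gather*}
\Delta_n^{-3/2}(\hat\theta_n-\hat\theta)\overset{st}{\Rightarrow}MN\bigl(0,H^{-1}\Sigma(\hat\theta)H^{-1}\bigr),\\
\Sigma_{jl}(\theta)=\frac7{900}\int_0^T\Tr(A^jA^l)(y_t,\theta)\,dt.
\end{gather*}
Here the loss is governed by the symmetric part of the Jacobian, whereas in the elliptic case it was governed by the antisymmetric part.

\medskip
\emph{Every order occurs.} Fix $m\geq2$. Let $Y$ be the logarithm of the series of iterated integrals of $(W^1,W^2)$, truncated at length $m-1$, and let $Z$ be one coordinate of length $m$. Observe $X=(Y,X^*)$, where
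\begin{align*}
dX^*_t=\theta\,dt+dW^3_t+dZ_t.
\end{align*}
The coefficients are polynomial and the ranks are constant. For the score, $g_3=1$ and $g_I=0$ for all other $I\in\mathcal A$. The brackets of $V_1,V_2$ of length less than $m$ have no linear relations in their $Y$-components other than those of the free Lie algebra, so $q_1^{m-1}=0$. A combination of brackets of length $m$ equals $V_3=\partial_{x^*}$, so $q_1^m>0$ everywhere. The optimal rate is exactly $\Delta_n^{(m-1)/2}$.

\medskip
\emph{Slow rates.} Let $x_0=0$ and
\begin{align*}
dX^1_t=dW^1_t,\qquad dX^2_t=X^1_t(\theta\,dt+dW_t^2).
\end{align*}
This is a stochastic volatility model with a constant market price of risk. For the score, $g_2=1$ and $g_I=0$ for all other $I\in\mathcal A$. Since $V_{12}=-V_{21}=\partial_{x_2}$, we get $q_\Delta(x)=2\Delta^2/(x_1^2+2\Delta)$. If $\delta_n\to0$ and $\delta_n\geq\sqrt{\Delta_n}$, then for bounded integrable $\varphi$,
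\begin{align}\label{loc}
\frac{\Delta_n}{\delta_n}\sum_{i=1}^n\varphi(X^1_{i-1}/\delta_n)\overset{\PP}{\to}L_T\int_\R\varphi,
\end{align}
where $L_T>0$ is the local time of $X^1$ at zero \cite{jac}. So $\rho_n^2/\sqrt{\Delta_n}\to\sqrt2\,\pi L_T$. By Theorem \ref{general}(ii), the optimal rate is exactly $\Delta_n^{1/4}$, and no estimator achieves the elliptic rate $\sqrt{\Delta_n}$.

More generally, let $dX^2_t=X^1_t\,dt+(X^1_t)^j(\theta\,dt+dW^2_t)$ with an integer $j\geq2$. With $N=3$ we find $q_\Delta=\Delta b/(\Delta x_1^{2j}+b)$, where $b$ is comparable to $\Delta^2x_1^{2j-2}+\Delta^3$ on compact sets. Writing $x_1=\Delta^{1/j}s$, we obtain
\begin{align*}
c\Delta\,1_{\{|s|\leq1\}}\leq q_\Delta(x)\leq\frac{C\Delta}{1+s^2}.
\end{align*}
By \eqref{loc} and Theorem \ref{general}(ii), the optimal rate is exactly $\Delta_n^{1/(2j)}$.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{expansion}]
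We use the order calculus for privileged coordinates \cite{bel}. Work near $o=(0,x,0)$ in the variables $(t,x',z)$. Put $Y_0=\partial_t+V_0+g_0\partial_z$, with weight $2$, and $Y_l=V_{I_l}+g_{I_l}\partial_z$, with weight $|I_l|$. Write $\tilde V_\lambda=V_\lambda+g_\lambda\partial_z$ for $\lambda\in\mathfrak g_i$, and $\tilde V_{e_0}=Y_0$. Let $(f,j)$ be either $(y_{x,l},|I_l|)$, in which case we omit the variable $z$, or $(z-\phi_x,m)$.

In both cases $f(\exp(\sum_{l\geq0}y_lY_l)o)$ is linear in $(y_0,\dots,y_k)$. Hence $f(o)=0$, and every symmetrized product of two or more of the $Y_l$ annihilates $f$ at $o$. So do $Y_0$ and each $Y_l$ of weight less than $j$. For $\lambda\in\mathfrak g_i$ with $i<j$, the field $\tilde V_\lambda$ is a smooth combination of the $Y_l$ of weight at most $i$. This follows from the constant ranks and, in the second case, from the order of $g$.

Let $\mathcal P$ consist of the smooth combinations of products of the $Y_l$ of total weight less than $j$, including the empty product. Exchanging two adjacent factors in such a product changes it by a combination of shorter products in $\mathcal P$. By induction on the length, $\mathcal P$ is generated by symmetrized products, so $Pf(o)=0$ for all $P\in\mathcal P$.

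Now take a symmetrized product of $h\geq2$ fields $\tilde V_\lambda$ of total weight at most $j$, and expand each factor in the $Y_l$. The terms in which a derivative falls on a coefficient lie in $\mathcal P$. The other terms combine into symmetrized products of $h$ of the $Y_l$. So the product annihilates $f$ at $o$.

By \eqref{chen}, the stochastic Taylor expansion of $f(\Delta,X_\Delta,Z_\Delta(g))$ up to weight $j$ is the part of weight at most $j$ of
\begin{align*}
\exp\Bigl(\Delta Y_0+\sum_i\Delta^{i/2}\tilde V_{\Lambda_i}\Bigr)f(o).
\end{align*}
The remainder is a finite sum of iterated integrals of weight greater than $j$, whose integrands are $C_b^\infty$ functions of $(t,X_t)$. It is $O(\Delta^{(j+1)/2})$ in every $\mathbb D^{2,p}$, with the stated uniformity \cite{wat}. The powers of degree at least two in the exponential are sums of symmetrized products, and contribute nothing. Of the linear term only $\Delta^{j/2}\tilde V_{\Lambda_j}f(o)$ remains. Finally, $\tilde V_{\Lambda_j}f(o)$ equals $\Xi_{x,l}$ in the first case and $\kappa_x(\Lambda_m;g)$ in the second.
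\end{proof}

\begin{proof}[Proof of Lemma \ref{cond}]
For integrable $G$, let $\mu_n^G$ and $\mu^G$ be the images of the signed measure $G\cdot\PP$ under $Y_n$ and $Y$. We first show that $\mu_n^G\to\mu^G$ in total variation. Results of this kind are known \cite[Chapter 9]{bog}, and we include the short argument. By density, let $G$ be bounded, smooth and cylindrical. Let $\sigma_n$ and $\sigma$ be the Malliavin determinants. Take a smooth $\chi:\R\to[0,1]$ that is zero below $1$ and one above $2$, and put $G_n=G\chi(\sigma_n/a)$ for $a>0$. Integration by parts gives
\begin{align*}
\norm{\EE[G_n\nabla\varphi(Y_n)]}\leq C_a\norm{\varphi}_\infty,\qquad\varphi\in C_c^\infty(\R^k).
\end{align*}
The measures $\mu_n^{G_n}$ are thus tight and have densities bounded in $BV$, so they are relatively compact in total variation. Moreover, $\limsup_n\EE|G-G_n|\leq\norm{G}_\infty\PP(\sigma\leq2a)$, which tends to zero with $a$. Hence $(\mu_n^G)$ is relatively compact in total variation. It converges weakly to $\mu^G$, and the claim follows.

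If $G$ is bounded and $\EE[G|Y]=0$, then $\norm{\EE[G|Y_n]}_{L^1}$ is the total variation of $\mu_n^G$, which tends to zero. If $G=\varphi(Y)$ with $\varphi$ bounded and continuous, the assertion follows from $\varphi(Y_n)\to G$. Sums of variables of these two kinds are dense in $L^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{reduction}]
In this proof a prime marks the auxiliary model, to which $M_n$ and $\tau_n$ always refer. Regard $L=e^\ell$ as an element of $C^1(Cl(\Theta))$. Each $\partial^\alpha L$ is $L$ times a polynomial in derivatives of $\ell$ of positive order. By (A3), these derivatives at $\theta$ have moments under $\PP_\theta$ that are bounded in $\theta$. The embedding $W^{d+2,1}(\Theta)\subset C^1(Cl(\Theta))$ gives, for every event $F$,
\begin{align}\label{sob}
\EE\bigl[\norm{L}_{C^1}1_F\bigr]\leq C\sup_\theta\PP_\theta(F)^{1/2}.
\end{align}
In particular $L_n=\EE[L|\G_n]$ is a $C^1$ function and $\norm{L_n}_{C^1}=O_\PP(1)$. The same holds in the auxiliary model.

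Let $A$ be the event that the path stays in $K'$. By \eqref{exit}, the probability of $B_n\setminus A$ is at most $Ce^{-c/\Delta_n}$ under $\PP$ and under every $\PP_\theta$. With \eqref{sob} this gives, on $B_n$ and in the $C^1$ norm,
\begin{align*}
L_n=\frac{\EE[L1_A\,|\,\G_n]}{\PP(A\,|\,\G_n)}+O_\PP(e^{-c/\Delta_n}).
\end{align*}
The ratio is the expectation of $L$ given the sample under $\PP(\cdot\,|A)$, so on $A$ it is the same in both models. Hence $\norm{L_n-L_n'}_{C^1}=O_\PP(e^{-c/\Delta_n})$ on $F_K$.

The auxiliary model has bounded coefficients, so $\norm{L'}_{C^1}\in L^2$, and \eqref{fill} gives $\EE\norm{L_n'-L'}^2_{C^1}\to0$. Therefore $\ell_n\to\ell$ uniformly and $\hat\theta_n\to\hat\theta$, in probability on $F_K$. Since $\hat\theta$ is an interior point, $DL_n'(\hat\theta_n)=O_\PP(e^{-c/\Delta_n})$ on $F_K$.

For every $\theta$,
\begin{align*}
DL_n'(\theta)=L_n'(\theta)\,\EE[D\ell'(\theta)\,|\,\G_n']+\EE\bigl[(L'(\theta)-L_n'(\theta))M_n(\theta)\,|\,\G_n'\bigr].
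\end{align*}
By the Cauchy--Schwarz inequality, the last term is $o_\PP(1)\tau_n(\theta)$ uniformly in $\theta$. Also $1/\inf_\theta L_n'(\theta)=O_\PP(1)$. So on $F_K$,
\begin{align*}
D\ell(\hat\theta_n)=M_n(\hat\theta_n)+o_\PP(1)\,\tau_n(\hat\theta_n)+O_\PP(e^{-c/\Delta_n}).
\end{align*}
The left side equals $(H+o_\PP(1))(\hat\theta_n-\hat\theta)$, and $M_n(\hat\theta_n)=O_\PP(1)\tau_n(\hat\theta_n)$ by the conditional Chebyshev inequality. The lemma follows.
\end{proof}

\end{document}
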